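\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmq}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\su}{\overline{s}}
\newcommand{\sd}{\underline{s}}
\DeclareMathOperator{\Tr}{Tr}

\title{Optimal non asymptotic rates for adaptive stochastic gradient algorithms and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive stochastic gradient algorithms multiply each gradient by a random matrix computed from the past. For strongly convex objectives, Godichon-Baggioni and Tarrago bounded their risk when the smallest eigenvalue of this matrix is controlled in probability. We determine the exact worst-case rate in this setting: we improve their upper bounds and prove lower bounds which match ours up to a constant factor. The gradient needs $2+\varepsilon$ moments instead of four or more. We deduce the exact leading constant of the quadratic risk of stochastic Newton algorithms. We also show that truncated Adagrad converges at rate $n^{-1/2}$ with $8/3$ moments, where more than eight were required. The results are applied to linear regression and to regularized generalized linear models.
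\end{abstract}

\section{Introduction}

Many estimation problems, including linear and logistic regression, amount to finding the minimizer $\theta\in\R^d$ of a function
\[
G(h)=\E\left[g(X,h)\right]
\]
from independent copies $X_1,X_2,\ldots$ of $X$. When the observations come one at a time, the standard method is the stochastic gradient algorithm of \citet{RM}. With steps $\gamma_n=c_\gamma n^{-\gamma}$, $\gamma\in(0,1)$, and a strongly convex objective, its quadratic risk is of order $n^{-\gamma}$ \citep{MB}.

A scalar step is poorly suited to objectives whose curvature varies much with the direction. This motivates the recursions
\begin{equation}\label{algo}
\theta_{n+1}=\theta_n-\gamma_{n+1}A_n\nabla_hg(X_{n+1},\theta_n),
\end{equation}
where $A_n$ is a positive definite matrix built from the first $n$ observations. Examples are stochastic Newton algorithms \citep{BGB} and a version of Adagrad \citep{DHS}. Their convergence in distribution has been widely studied: see \citet{LP}, \citet{BGB} and, for averaged iterates, \citet{AH}.

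Bounds in expectation are harder, because rare events on which $A_n$ is nearly singular contribute to the risk. The closest work to ours is that of \citet{GT}, whose statements we quote from the arXiv version of March 2023. They assume that $\|A_n\|=O(n^\beta)$, that $\PP[\lambda_{\min}(A_n)\le\lambda_0t]=O(t^qn^{-\delta})$, and that the gradient has $2p\ge4$ moments. For $V_n=G(\theta_n)-G(\theta)$ and $0\le\lambda<\min\{\gamma-2\beta,1-\gamma\}$, their Theorem 3.1 gives
\begin{equation}\label{old1}
\E[V_n]=O\big(n^{-(\gamma-2\beta-\lambda)}+n^{-(\delta+q\lambda)/2}\big).
\end{equation}
If moreover $p>2$, $\delta>0$ and $\E\|A_n\|^2$ is bounded, their Theorem 3.2 gives
\begin{equation}\label{old2}
\E[V_n]=O\big(n^{-\gamma}+n^{-(1-1/p)\delta}\big).
\end{equation}
\citet{SFGL} later treated biased gradients. For unbiased gradients and an almost sure lower bound of order $n^{-\nu}$ on $\lambda_{\min}(A_n)$, their rate is $n^{-\gamma+2\beta+\nu}$. More recently, \citet{FDL} studied the complexity of randomly preconditioned methods under heavy-tailed noise, and \citet{OW} showed that the last iterate of unmodified Adagrad has no universal rate when the noise may depend on time. To our knowledge, the optimal rate under the assumptions of \citet{GT} was not known.

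In this paper we find this rate. For instance, when $\gamma>1/2$ we replace \eqref{old1} by
\begin{equation}\label{new1}
\E[V_n]\le C\big(n^{-(\gamma-2\beta)}+n^{-(1-1/p)(\delta+q(1-\gamma))}\big)
\end{equation}
for every $p>1$, and we prove that neither term can be improved. Thus the trade-off in $\lambda$ disappears. A single theorem gives the optimal form of both \eqref{old1} and \eqref{old2} for all $\gamma\in(0,1)$. We then sharpen the results of \citet{GT} on stochastic Newton algorithms and on Adagrad.

The bounds \eqref{old1} and \eqref{old2} come from H\"older's inequality on the event where $\lambda_{\min}(A_n)$ is small. This ignores that the error is unlikely to be large unless the eigenvalue has been small for a long time. We instead follow the excess of $V_k$ over a deterministic level, which is lowered as $k$ approaches $n$. Time-dependent drift functions are a classical tool for subgeometric Markov chains \citep{TT}. Likewise, the effect of one large jump followed by a slow return, which appears in our lower bounds, is familiar from \citet{PR}.

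Section \ref{sec:frame} contains the framework and Section \ref{sec:main} the main results. Sections \ref{sec:lm} and \ref{sec:glm} deal with linear and generalized linear models. The proofs are in Section \ref{sec:proofs}, except for three technical lemmas and the lower bounds, which are proved in the Appendix.

\section{Framework}\label{sec:frame}

We write $\|\cdot\|$ for the Euclidean and spectral norms. We suppose that $g(x,\cdot)$ and $G$ are differentiable, that $\nabla G(h)=\E[\nabla_hg(X,h)]$, and that $\theta$ minimizes $G$. The following assumptions are in force throughout.
\begin{itemize}
\item[\textbf{(A1)}] For some $p>1$ and all $h$, $\ \E\|\nabla_hg(X,h)\|^{2p}\le C_1+C_2\|h-\theta\|^{2p}$.
\item[\textbf{(A2)}] The gradient $\nabla G$ is $L$-Lipschitz.
\item[\textbf{(A3)}] For some $\mu>0$ and all $h$, $\ \langle\nabla G(h),h-\theta\rangle\ge\mu\|h-\theta\|^2$.
\end{itemize}
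They are weaker than the assumptions of \citet{GT}, where $p\ge2$ and $G$ is of class $C^2$. With $V(h)=G(h)-G(\theta)$ and $\mu'=2\mu^2/L$, they imply
\begin{equation}\label{basic}
\tfrac\mu2\|h-\theta\|^2\le V(h)\le\tfrac L2\|h-\theta\|^2,\qquad \mu'V(h)\le\|\nabla G(h)\|^2\le2LV(h).
\end{equation}
In particular, $\E[V_n]$ and $\E\|\theta_n-\theta\|^2$ have the same order.

\section{Adaptive stochastic gradient algorithms}\label{sec:main}

\subsection{The algorithms}

We study \eqref{algo} with a deterministic $\theta_0$ and $\gamma_n=c_\gamma n^{-\gamma}$, where $c_\gamma>0$ and $\gamma\in(0,1)$. The matrices $A_n$ are symmetric and positive definite. The sequences $(X_n)$ and $(A_n)$ are adapted to a filtration $(\F_n)$, and $X_{n+1}$ is independent of $\F_n$. The quantities used at step $n\ge1$ are denoted by
\[
g_n=\nabla_hg(X_n,\theta_{n-1}),\qquad \ell_n=\lambda_{\min}(A_{n-1}),\qquad b_n=\|A_{n-1}\|.
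\]

\subsection{Convergence results}

\subsubsection{The general rate of convergence}

We make the following assumptions on the matrices, for all $n\ge1$.
\begin{itemize}
\item[\textbf{(H1a)}] For some $\lambda_0,v>0$ and $\delta,q\ge0$, $\ \PP[\ell_n\le\lambda_0t]\le v\,t^qn^{-\delta}$ whenever $1/n\le t\le1$.
\item[\textbf{(H1b)}] For some $\beta\ge0$, $\ b_n\le c_\beta n^\beta$.
\item[\textbf{(H1c)}] One has $\eta:=\gamma-2\beta-\nu>0$, where $\nu$ is defined in one of two ways.

\emph{Case I.} No almost sure lower bound on $\ell_n$ is assumed, and $\nu=1-\gamma$.

\emph{Case II.} One has $\ell_n\ge\lambda_0'n^{-\nu}$, with $\lambda_0'>0$ and $0\le\nu<1-\gamma$.
\item[\textbf{(H2)}] For some $\sigma\in[0,\beta]$, $\ \E[b_n^2]\le C_S^2n^{2\sigma}$.
\end{itemize}
We refer to the first three as \textbf{(H1)}. These conditions come from \citet{GT}, where $v$ may also vary with $n$. In Case I, \textbf{(H1c)} reads $\beta<\gamma-1/2$, which is their assumption for $\gamma>1/2$. Case II is their setting for $\gamma\le1/2$ (see Remark \ref{rmq}). Assumption \textbf{(H2)} is automatic when $\sigma=\beta$, as in \eqref{old1}, and $\sigma=0$ corresponds to \eqref{old2}.

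Let $\kappa$ be the smallest $x\in[0,\nu]$ such that $\delta+qx\ge2(\beta-\sigma)$, and let $\kappa=\nu$ if there is none. Set
\[
D=\delta+q\nu,\qquad\omega=\big(D-2(\beta-\sigma)\big)_+,\qquad\Lambda_n=1+\one_{q=1}(\nu-\kappa)\log n,
\]
and define $R_n=n^{-\gamma+2\sigma+\kappa}+R_n'$, where
\[
R_n'=\begin{cases}
n^{-(1-1/p)D}&\text{in Case I,}\\[2pt]
n^{-\gamma+2\sigma+\nu}\big(\Lambda_nn^{-\omega}+n^{-(1-1/p)(\gamma+\nu+\omega)}\big)&\text{in Case II.}
\end{cases}
\]

\begin{theo}\label{th:up}
Suppose that \textbf{(A1)} to \textbf{(A3)}, \textbf{(H1)} and \textbf{(H2)} hold. Then
\[
\E[V_n]\le CR_n\qquad\text{for all }n\ge1,
\]
where $C$ depends only on $c_\gamma$, $\gamma$, $\|\theta_0-\theta\|$ and the constants in the assumptions.
\end{theo}

The constant $C$ can be traced through the proof but, unlike \citet{GT}, we do not write it out. Let us compare the rates.
\begin{itemize}
\item In Case I with $\sigma=\beta$, the theorem is \eqref{new1}. Take for example bounded matrices, $\gamma=2/3$, $\delta=0$, $q=4$ and $p=2$. Then \eqref{old1} gives at best $n^{-4/9}$, while \eqref{new1} gives $n^{-2/3}$.
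\item In Case I with $\sigma=0$ and $\delta\ge2\beta$, the rate is $n^{-\gamma}+n^{-(1-1/p)(\delta+q(1-\gamma))}$. The exponent $\delta$ of \eqref{old2} is increased by $q(1-\gamma)$.
\item In Case II with $\sigma=\beta$ and $p\ge2$, the rate is $n^{-\gamma+2\beta}(1+\Lambda_nn^{(1-q)\nu-\delta})$. For $\delta=q=0$ this is the rate of \citet{SFGL}. For $q>1$ their factor $n^\nu$ disappears.
\end{itemize}

\subsubsection{Optimality of the rate}

\begin{theo}\label{th:low}
Fix one of the two cases and the exponents $p,\gamma,\beta,\sigma,\delta,q,\nu$. Let $d=2$ and $G(h)=\|h\|^2/2$. The other constants in the assumptions can be fixed so that the following holds.
\begin{enumerate}
\item If $\eta>0$, there is $c>0$ with this property: for each $n\ge2$, there are a model and matrices satisfying \textbf{(A1)} to \textbf{(A3)}, \textbf{(H1)} and \textbf{(H2)} for which $\theta_0=\theta$ and $\E[V_n]\ge cR_n$.
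\item If $\eta<0$, there are a model and matrices satisfying all these assumptions, except the inequality $\eta>0$, for which $\E[V_n]\to\infty$.
\end{enumerate}
In these examples, \textbf{(H1a)} holds for all $t\in(0,1]$.
\end{theo}

So $R_n$ is the exact order of the worst-case risk at time $n$, including the logarithm. In Case I with $\sigma=0$, for instance, the assumptions guarantee the rate $n^{-\gamma}$ if and only if $\delta\ge2\beta$ and $(1-1/p)(\delta+q(1-\gamma))\ge\gamma$.

\begin{rmq}\label{rmq}
For $\gamma\le1/2$, \citet{GT} state the condition $\nu<\gamma$, but their proofs and applications use $\nu<\gamma-2\beta$. The second part of Theorem \ref{th:low} shows that the latter threshold is the right one. We do not treat the boundary $\eta=0$. The condition $p>1$ is also needed in Case I: with $p=1$, Example 2 of Appendix \ref{app:low} gives $\E[V_n]\ge c$.
\end{rmq}

\subsubsection{Convergence results for stochastic Newton algorithms}

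When the matrices converge, the leading constant can be identified. Let $\Sigma$ be the covariance matrix of $\nabla_hg(X,\theta)$.
\begin{itemize}
\item[\textbf{(A4)}] $G$ is twice differentiable at $\theta$, with Hessian $H$, and for all $h$,
\[
\E\|\nabla_hg(X,h)-\nabla_hg(X,\theta)\|^2\le L_{\nabla g}\|h-\theta\|^2.
\]
\item[\textbf{(H3)}] $\E\|A_n-A\|^2\to0$ for a deterministic positive definite matrix $A$.
\end{itemize}
Assumption \textbf{(H3)} implies \textbf{(H2)} with $\sigma=0$, and we compute $R_n'$ with this value. Let $\Gamma$ be the solution of $AH\Gamma+\Gamma HA=A\Sigma A$.

\begin{theo}\label{th:newton}
Suppose that \textbf{(A1)} to \textbf{(A4)}, \textbf{(H1)} and \textbf{(H3)} hold, with $\delta>2\beta$ and $R_n'=o(n^{-\gamma})$. Then
\begin{equation}\label{limit}
\gamma_n^{-1}\E\big[(\theta_n-\theta)(\theta_n-\theta)^T\big]\longrightarrow\Gamma,\qquad\gamma_n^{-1}\E[V_n]\longrightarrow\tfrac14\Tr(A\Sigma).
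\end{equation}
In particular, if $A=H^{-1}$, then $n^\gamma\,\E\|\theta_n-\theta\|^2\to\frac12c_\gamma\Tr(H^{-1}\Sigma H^{-1})$.
\end{theo}

The matrix $\Gamma$ is the covariance in the central limit theorem of \citet{LP}. The new point is the convergence of the second moments. This asymptotic statement complements the bound $Cn^{-\gamma}$ of Theorem \ref{th:up}. Theorem 3.3 and Corollary 3.1 of \citet{GT} have the factor $2^{3+\gamma}$ in place of $1/2$. That corollary assumes Case I, $p>2$ and $\delta>2\gamma p/(p-2)$, which implies our conditions on $\delta$ and $R_n'$.

\subsubsection{Convergence results for Adagrad}

We consider the truncated Adagrad algorithm of \citet{GT}. Given $w_1,\ldots,w_d>0$, the matrix $A_{n-1}$ is diagonal, with entries
\[
(A_{n-1})_{ii}=\min\Big\{c_\beta n^\beta,\Big(\frac1n\Big(w_i+\sum_{k<n}g_{k,i}^2\Big)\Big)^{-1/2}\Big\}
\]
in Case I. In Case II, each entry is replaced by its maximum with $\lambda_0'n^{-\nu}$, where $\lambda_0'\le c_\beta$. We take any $\beta>0$ and, in Case II, any $\nu\in(0,1-\gamma)$ such that $\eta>0$. The noise has to be non degenerate near $\theta$:
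\begin{itemize}
\item[\textbf{(A5)}] For some $\alpha_0,r_0>0$, $\ \E[(\nabla_hg(X,h))_i^2]\ge\alpha_0$ for all $i$ whenever $\|h-\theta\|\le r_0$.
\end{itemize}
Under \textbf{(A4)}, this holds as soon as $\Sigma_{ii}>0$ for all $i$. Set
\[
\zeta=2(p-1)(1-\gamma)-\gamma\ \text{ in Case I},\qquad\zeta=\frac{(p-1)\gamma+(2p^2-2p-1)\nu}{p}\ \text{ in Case II}.
\]

\begin{theo}\label{th:ada}
Suppose that \textbf{(A1)} to \textbf{(A3)} and \textbf{(A5)} hold.
\begin{enumerate}
\item For all $n\ge1$, $\E[V_n]\le Cn^{-\gamma}(1+n^{-\zeta})$. The constant depends only on $d$, $\|\theta_0-\theta\|$, the tuning parameters and the constants in the assumptions.
\item If $\zeta>0$ and \textbf{(A4)} holds, then $\gamma_n^{-1}\E[V_n]\to\frac14\sum_{i=1}^d\sqrt{\Sigma_{ii}}$.
\item In Case I, the first bound is optimal. For any tuning and each large $n$, there is a one-dimensional model with $\E[V_n]\ge cn^{-\gamma}(1+n^{-\zeta})$, where neither $c>0$ nor the constants in the assumptions depend on $n$.
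\end{enumerate}
\end{theo}

In Case I, the rate $n^{-\gamma}$ is therefore guaranteed if and only if $2p\ge(2-\gamma)/(1-\gamma)$. In Case II, one has $\zeta>0$ whenever $p\ge4/3$, and also for every $p>1$ if $\nu\le(p-1)\gamma$. For the usual choice $\gamma=1/2$, the rate $n^{-1/2}$ thus holds with $8/3$ moments for every admissible truncation, and with $2+\varepsilon$ moments for a suitable one. Theorem 3.4 of \citet{GT} reaches this rate only when $2p>8(1-\beta)/(1-4\beta)$.

\section{Application to linear model}\label{sec:lm}

Let $Y=X^T\theta+\epsilon$, where $\epsilon$ is centered and independent of $X$, and $H=\E[XX^T]$ is positive definite. We use the loss $\frac12(Y-X^Th)^2$. Given a positive definite $H_0$ and $0<\beta<\gamma-1/2$, the stochastic Newton algorithm studied by \citet{GT} is \eqref{algo} with
\[
H_n=\frac1{n+1}\Big(H_0+\sum_{k=1}^nX_kX_k^T\Big),\qquad A_n=\min\Big\{1,\frac{c_\beta(n+1)^\beta}{\|H_n^{-1}\|}\Big\}H_n^{-1}.
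\]
Our moment requirement in this section and the next is
\begin{equation}\label{cond}
\E\|X\|^{2p'}<\infty\quad\text{for some }p'\ge2\text{ such that }\ (1-1/p)\big(p'(2-\gamma)-1\big)>\gamma.
\end{equation}

\begin{theo}\label{th:lm}
Suppose that $\E|\epsilon|^{2p}<\infty$ and that \eqref{cond} holds with $p'=2p$. Then
\[
n^\gamma\,\E\|\theta_n-\theta\|^2\longrightarrow\tfrac12c_\gamma\E[\epsilon^2]\Tr(H^{-1}).
\]
\end{theo}

The value $p=7/4$ works for all $\gamma\in(1/2,1)$. Thus seven moments for $X$ and $7/2$ for $\epsilon$ suffice. Theorem 4.1 of \citet{GT} needs more than eight and more than four.

\section{Application to generalized linear models}\label{sec:glm}

We now use the loss $l(Y,X^Th)+\frac\rho2\|h\|^2$, where $\rho>0$ and $l(y,\cdot)$ has a continuous second derivative $l''$ with values in $[0,L_l]$. Let $\theta$ be the minimizer of the regularized risk, so that $H=\E[l''(Y,X^T\theta)XX^T]+\rho I_d$. As in \citet{GT}, we take $A_n=H_n^{-1}$ with
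\[
H_n=\frac1{n+1}\Big(H_0+\sum_{k=1}^nl''(Y_k,X_k^T\theta_{k-1})X_kX_k^T+\rho d\sum_{k=1}^ne_ke_k^T\Big),
\]
where $H_0$ is positive definite and $e_1,e_2,\ldots$ runs cyclically through the canonical basis.

\begin{theo}\label{th:glm}
Let $\gamma>1/2$, and suppose that \textbf{(A1)} and \eqref{cond} hold. Then
\[
n^\gamma\,\E\|\theta_n-\theta\|^2\longrightarrow\tfrac12c_\gamma\Tr(H^{-1}\Sigma H^{-1}).
\]
\end{theo}

For logistic regression the first derivative of $l$ is bounded, so one can take $p=p'=3$. A sixth moment for $X$ is then enough for every $\gamma\in(1/2,1)$.

\section{Proofs}\label{sec:proofs}

The letters $c,C$ denote positive constants which may change from line to line. They have the dependence allowed in the statement being proved, and so does the threshold implicit in the words ``$n$ large''. Rescaling $A_n$ and $c_\gamma$, we take $\lambda_0=1$ whenever \textbf{(H1a)} is used.

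For $r\ge p-1$ and $u>0$, define on $[0,\infty)$
\[
\psi(x)=\min\{1,x\}^r,\qquad\phi_u(y)=\int_0^y\psi(x/u)\,dx,\qquad\phi_0(y)=y.
\]
The function $\phi_u$ is convex, and $\psi(\lambda x)\le\lambda^r\psi(x)$ for $\lambda\ge1$. For $0<u'\le u$,
\begin{gather}
(y-u)_+\le\phi_u(y)\le y\,\psi(y/u)\le\min\{y,\,y^pu^{1-p}\},\label{phi1}\\
\phi_{u'}(y)\le\min\big\{(u/u')^r\phi_u(y),\ \phi_u(y)+u-u'\big\}.\label{phi2}
\end{gather}
The last bound holds because $\int_0^\infty(\psi(x/u')-\psi(x/u))\,dx=\frac r{r+1}(u-u')$.

The next two lemmas are proved in Appendix \ref{app:tech}. The second extends Lemma 6.1 of \citet{GT} to $p>1$.

\begin{lem}\label{lem:drift}
Write $V=V_{k-1}$ and $z=\gamma_k^2b_k^2(1+V)$. For all $k\ge1$ and $u>0$,
\[
\E[\phi_u(V_k)\,|\,\F_{k-1}]\le\phi_u(V)+\psi(V/u)\big(Cz-\mu'\gamma_k\ell_kV\big)+Cz\min\{1,z/u\}^{p-1},
\]
where $C$ may depend on $r$ but not on $u$.
\end{lem}

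\begin{lem}\label{lem:mom}
Under \textbf{(H1b)} and \textbf{(H1c)}, $\sup_n\E[V_n^p]\le C$.
\end{lem}

By Lemma \ref{lem:mom}, it is enough to prove the upper bounds for $n$ large. From now on, $r=p+q$.

\subsection{Proof of Theorem \ref{th:up}}\label{sec:proofup}

To cover Adagrad as well, we work in slightly greater generality. Fix $\alpha\in[\sigma,\beta]$ and $c_\alpha>0$, and let $\Omega_k=\{b_k>c_\alpha k^\alpha\}$. We assume \textbf{(H1)} and, in place of \textbf{(H2)}, that $\E[b_k^2\one_{\Omega_k^c}]\le Ck^{2\sigma}$. The quantities $\kappa,\omega,\Lambda_n,R_n,R_n'$ are computed with $\alpha$ in place of $\beta$, while $\eta$ is unchanged. For Theorem \ref{th:up} itself, take $\alpha=\beta$ and $c_\alpha=c_\beta$, so that $\Omega_k$ is empty.

Fix $n$ large. For $n/2<k\le n$, set
\begin{gather*}
s_k=\gamma_k^2b_k^2\one_{\Omega_k^c},\qquad a_k=c_0n^{-\gamma}\ell_k\quad\text{with }c_0=\mu'c_\gamma/3,\\
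\su=n^{2\alpha-2\gamma},\qquad\sd=n^{2\sigma-2\gamma},\qquad N=n^{\gamma+\nu},\qquad\mathcal E_n=n^{-\eta}\max_{n/2<k\le n}\big(\E[V_{k-1}]+\PP[\Omega_k]\big).
\end{gather*}
Then $s_k\le C\su$, $\E[s_k]\le C\sd$ and $\gamma_k^2b_k^2\le Cn^{-\eta}/N$. In Case I, $N=n$. In Case II, $a_k\ge c/N$.

We apply Lemma \ref{lem:drift}, noting that $\mu'\gamma_k\ell_k\ge3a_k$. On $\Omega_k\cup\{V>1\}$ we have $z\le2\gamma_k^2b_k^2(V+\one_{\Omega_k})$, and elsewhere $z\le2s_k$. Moreover $V\psi(V/u)\ge\phi_u(V)$, and
\[
(Cs_k-a_kV)\,\psi(V/u)\le Cs_k\,\psi\big(Cs_k/(a_ku)\big),
\]
since the left side is nonpositive unless $V<Cs_k/a_k$. With $1-2a_k\le e^{-2a_k}$, this gives
\begin{equation}\label{rec}
\E[\phi_u(V_k)]\le\E\big[e^{-2a_k}\phi_u(V_{k-1})\big]+C\Psi_k(u)+C\mathcal E_n/N,
\end{equation}
where
\[
\Psi_k(u)=\E\Big[s_k\,\psi\Big(\frac{s_k}{a_ku}\Big)+s_k\min\Big\{1,\frac{s_k}u\Big\}^{p-1}\Big].
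\]
Letting $u\downarrow0$ shows that \eqref{rec} also holds for $u=0$, with $\Psi_k(0):=\sd$.

Consider the following power functions of $m>0$:
\begin{gather*}
\pi(m)=n^{-\delta}(n^\gamma/m)^q,\qquad f_1(m)=\su\,m\,\pi(m),\qquad f_2(m)=(\sd\,m)^{1/p}\big(\su\,\pi(m)\big)^{1-1/p},\\
f_3(m)=n^{-(1-1/p)D}\,m/N\ \text{ in Case I},\qquad f_3=0\ \text{ in Case II}.
\end{gather*}
Up to a constant, $\pi(m)$ bounds the probability that the relaxation time $n^\gamma/\ell_k$ exceeds $m\in[n^\gamma,N]$, and $\pi(N)=n^{-D}$. Given $M\in[n^\gamma,N]$, write
\[
\I(f)=f(N)+\int_M^Nf(m)\,\frac{dm}m.
\]
Every nonnegative linear combination $f$ of $f_1,f_2,f_3$ satisfies
\begin{equation}\label{sum}
f(M)+\sum_{m\ge M}e^{-cm/N}\frac{f(m)}m\le C\,\I(f).
\end{equation}
Indeed, $f$ varies by a bounded factor on each interval $[m,2m]$. This bounds $f(M)$ and allows us to compare the sum with an integral, whose part over $[N,\infty)$ is at most $Cf(N)$.

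\begin{prop}\label{prop:key}
Let $M\in[n^\gamma,N]$ and $K\ge1$. Set
\[
f=Kf_1+f_2+f_3,\qquad B=K^{-1}\sd M+\I(f)+\mathcal E_n+n^{-2}.
\]
There is a deterministic $u_*\le CB/\pi(M)$ such that
\begin{equation}\label{key1}
\E[(V_j-u_*)_+]\le CB\qquad\text{for }3n/4\le j\le n.
\end{equation}
Moreover, for all $u\ge0$,
\begin{equation}\label{key2}
\E[(V_n-u)_+]\le C\Big(B+M\max_{n/2<k\le n}\Psi_k(u)+e^{-cn/M}\Big).
\end{equation}
The constants do not depend on $M$, $K$ or $u$.
\end{prop}

\begin{proof}
\emph{The levels.} Let $U=f/\pi$. It is a nonnegative combination of $m$, $m^{(q+1)/p}$ and $m^{q+1}$. Put $Q=r(q+1)$, $K_0=\max\{1,Q/c_0\}$ and $k_0=\lfloor n/2\rfloor$. Fix $j\in[3n/4,n]$, and define for $k_0\le k\le j$
\[
m_k=\lceil K_0M\rceil+j-k,\qquad u_k=U(m_k),\qquad t_k=K_0n^\gamma/m_k,\qquad\tau=n^\gamma/M.
\]
The last level $u_*=u_j$ does not depend on $j$, and $u_*\le CU(M)\le CB/\pi(M)$ by \eqref{sum}. Since $m_k\le3K_0n$, we have $2/n\le t_k\le\tau\le1$ for $n$ large. Hence \textbf{(H1a)} applies on $[t_k,1]$ for every $k>k_0$.

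\emph{Lowering the level.} We have $1\le u_{k-1}/u_k\le(1+1/m_k)^{q+1}$. If $\ell_k>t_k$, then $a_k\ge Q/m_k$, and so $e^{-a_k}(u_{k-1}/u_k)^r\le1$. We use the first bound of \eqref{phi2} on this event and the second one on its complement. This yields
\[
e^{-a_k}\phi_{u_k}(V_{k-1})\le\phi_{u_{k-1}}(V_{k-1})+C\,\frac{U(m_k)}{m_k}\,\one_{\ell_k\le t_k}.
\]
As $\PP[\ell_k\le t_k]\le C\pi(m_k)$, the last term has expectation at most $Cf(m_k)/m_k$.

\emph{Bounding $\Psi_k(u_k)$.} Since $u_k\ge K\su m_k$, we have $s_k/(a_ku_k)\le Ct_k/(K\ell_k)$. The event $\{\ell_k>\tau\}$ therefore contributes at most $CK^{-1}\sd\,(M/m_k)^r$ to the first term of $\Psi_k(u_k)$. Because $r>q$, its complement contributes at most
\[
C\su\,\E\big[\psi(t_k/\ell_k)\one_{\ell_k\le1}\big]\le C\su\sum_{i\ge0}2^{-ri}\,\PP\big[\ell_k\le\min\{1,2^it_k\}\big]\le C\su\,\pi(m_k)=C\frac{f_1(m_k)}{m_k}.
\]
For the second term we use $U\ge f_2/\pi$ and $f_2(m)^p=\sd\,m\,(\su\,\pi(m))^{p-1}$:
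\[
u_k^{1-p}\,\E[s_k^p]\le C\sd\,\big(\su\,\pi(m_k)\big)^{p-1}f_2(m_k)^{1-p}=C\frac{f_2(m_k)}{m_k}.
\]

\emph{Summation.} Let $\underline a=0$ in Case I and $\underline a=c/N$ in Case II, so that $a_k\ge\underline a$. In \eqref{rec}, we bound $e^{-2a_k}$ by $e^{-\underline a}e^{-a_k}$. By the two previous steps, $y_k=\E[\phi_{u_k}(V_k)]$ satisfies
\[
y_k\le e^{-\underline a}y_{k-1}+C\Big(K^{-1}\sd\,(M/m_k)^r+\frac{f(m_k)}{m_k}+\frac{\mathcal E_n}N\Big),\qquad k_0<k\le j.
\]
In both cases $e^{-\underline a(j-k)}\le Ce^{-cm_k/N}$, because $m_k\le CN$ in Case I and $m_j\le CN$ in Case II. Using $r>1$ and \eqref{sum}, we obtain
\[
y_j\le e^{-\underline an/4}y_{k_0}+CB.
\]
In Case II, the first term is at most $Cn^{-2}$ by Lemma \ref{lem:mom}. In Case I, $m_{k_0}\ge N/4$, so $u_{k_0}\ge(f_3/\pi)(m_{k_0})\ge cn^{D/p}$. Then \eqref{phi1} and Lemma \ref{lem:mom} give $y_{k_0}\le Cn^{-(1-1/p)D}=Cf_3(N)\le CB$. Thus $y_j\le CB$, and \eqref{key1} follows from \eqref{phi1}.

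\emph{Proof of \eqref{key2}.} For $3n/4+1\le k\le n$, \eqref{key1} and \textbf{(H1a)} give
\[
\E[V_{k-1}\one_{\ell_k\le\tau}]\le Cu_*\pi(M)+\E[(V_{k-1}-u_*)_+]\le CB.
\]
Let $w=1-e^{-2c_0/M}$, so that $w\ge c/M$. We have $e^{-2a_k}\phi_u(y)\le(1-w)\phi_u(y)+wy\one_{\ell_k\le\tau}$. Hence \eqref{rec} gives, for the same $k$,
\[
\E[\phi_u(V_k)]\le(1-w)\,\E[\phi_u(V_{k-1})]+C\big(wB+\Psi_k(u)+\mathcal E_n/N\big).
\]
We iterate this inequality, and conclude with $M\le N$, Lemma \ref{lem:mom} and \eqref{phi1}.
\end{proof}

\medskip
\noindent\textbf{Evaluating the integrals.}
In Case I, we have $\I(f_3)\le2R_n'$. In that case also $\sd\le\su\le n^{-\eta}/N$, so that
\begin{equation}\label{caseI}
f_1(m)+f_2(m)\le2n^{-\eta}\pi(m)^{1-1/p}\qquad\text{for }n^\gamma\le m\le N.
\end{equation}
Now suppose, in either case, that $D\ge2(\alpha-\sigma)$ and $M\ge n^{\gamma+\kappa}$. Then $\su\,\pi(M)\le\sd$ and $\su\,\pi(N)=\sd\,n^{-\omega}$, whence
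\[
f_1(M)\le\sd M,\quad f_2(M)\le\sd M^{1/p},\quad f_1(N)=\sd Nn^{-\omega},\quad f_2(N)=\sd N(Nn^\omega)^{-(1-1/p)}.
\]
It follows that $\Lambda_nf_1(N)+f_2(N)\le CR_n'$, by definition in Case II and by \eqref{caseI} in Case I. If $f_i$ is not constant, then $\I(f_i)\le C(f_i(M)+f_i(N))$. If it is constant, then $\I(f_i)=(1+\log(N/M))f_i$. Since $f_1$ is constant only for $q=1$, we get
\begin{equation}\label{int}
\I(f_1)\le C\big(f_1(M)+R_n'\big),\qquad\I(f_2+f_3)\le C\big(\sd M^{1/p}\log n+R_n'\big).
\end{equation}

\medskip
\noindent\textbf{Conclusion.}
We claim that
\begin{equation}\label{almost}
\E[V_n]\le C(R_n+\mathcal E_n).
\end{equation}
There are three situations. Remainders of order $n^{-2}$ can be ignored, since $R_n\ge n^{-\gamma}$.
\begin{itemize}
\item If $\kappa<\nu$, then $D\ge2(\alpha-\sigma)$. We apply \eqref{key2} with $M=n^{\gamma+\kappa}$, $K=1$ and $u=0$. Since $\sd M=n^{-\gamma+2\sigma+\kappa}$ and $M^{1/p}\log n\le CM$, the claim follows from \eqref{int}.
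\item If $\kappa=\nu$ in Case II, we iterate \eqref{rec} with $u=0$ and $a_k\ge c/N$. This gives $\E[V_n]\le C(e^{-cn/N}+\sd N+\mathcal E_n)$, and $\sd N\le R_n$.
\item If $\kappa=\nu$ in Case I, we apply \eqref{key2} with $K=1$, $u=0$ and $M=n^{1-\varepsilon}$, where $\varepsilon=\min\{\nu,\eta/(q+1)\}$. Here $\sd M\le\sd N\le R_n$, and \eqref{caseI} gives $\I(f_1+f_2)\le Cn^{q\varepsilon-\eta}(\log n)R_n'\le CR_n'$.
\end{itemize}
This proves \eqref{almost}. When the events $\Omega_k$ are empty, we deduce that
\begin{equation}\label{boot}
\E[V_n]\le CR_n+Cn^{-\eta}\max_{n/5\le k\le n}\E[V_k].
\end{equation}
The bound $\E[V_n]\le C(R_n+n^{-i\eta})$ holds for $i=0$ by Lemma \ref{lem:mom}. Since $R_k\le CR_n$ for $n/5\le k\le n$, inequality \eqref{boot} carries it from $i$ to $i+1$, with a larger constant. Taking $i=\lceil\gamma/\eta\rceil$ proves the theorem.\qed

\subsection{Proof of Theorem \ref{th:newton}}

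The following lemma is proved in Appendix \ref{app:tech} by the classical linearization argument \citep{Fabian}.

\begin{lem}\label{lem:lin}
If \textbf{(A4)} and \textbf{(H3)} hold and $(n^\gamma V_n)$ is uniformly integrable, then \eqref{limit} holds.
\end{lem}

It remains to check uniform integrability. Here $\alpha=\beta$ and $\sigma=\kappa=0$, and Theorem \ref{th:up} gives $\mathcal E_n=o(n^{-\gamma})$. Fix $K\ge1$, and take $M=n^\gamma$ and $u=Kn^{-\gamma}$ in \eqref{key2}. Since $f_1(M)=n^{-\gamma+2\beta-\delta}$, the bounds \eqref{int} show that $n^\gamma B\to1/K$.

On $\{\ell_k>1\}$, both $s_k/(a_ku)$ and $s_k/u$ are at most $Cb_k^2/K$. The complement has probability at most $Cn^{-\delta}$. Therefore
\[
\Psi_k(u)\le Cn^{-2\gamma}\big(n^{2\beta-\delta}+\chi(K)\big),\qquad\chi(K)=\sup_k\E\big[b_k^2\min\{1,b_k^2/K\}^{p-1}\big].
\]
We obtain $\limsup_n\E[(n^\gamma V_n-K)_+]\le C(1/K+\chi(K))$. By \textbf{(H3)}, the sequence $(b_k^2)$ is uniformly integrable, so $\chi(K)\to0$ as $K\to\infty$. Hence $(n^\gamma V_n)$ is uniformly integrable. Finally, $\Gamma=\frac12H^{-1}\Sigma H^{-1}$ when $A=H^{-1}$.\qed

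\subsection{Proof of Theorem \ref{th:ada}}

We prove the first two parts here, and the third in Appendix \ref{app:low}.

\medskip
\noindent\textbf{Verifying (H1).} Assumptions \textbf{(H1b)} and \textbf{(H1c)} hold by construction. By Lemma \ref{lem:mom} and \textbf{(A1)}, $\sup_k\E\|g_k\|^{2p}\le C$. Since
\[
\ell_n^{-2}\le c_\beta^{-2}+\frac1n\Big(\sum_iw_i+\sum_{k<n}\|g_k\|^2\Big),
\]
Jensen's inequality gives $\E[\ell_n^{-2p}]\le C$. Thus \textbf{(H1a)} holds with $\lambda_0=1$, $\delta=0$ and $q=2p$.

\medskip
\noindent\textbf{The largest eigenvalue.} Fix $i$. If $\|h-\theta\|\le r_0$, H\"older's inequality gives
\[
\alpha_0\le\alpha_0/2+\big(C_1+C_2r_0^{2p}\big)^{1/p}\,\PP\big[(\nabla_hg(X,h))_i^2\ge\alpha_0/2\big]^{1-1/p},
\]
so this probability is at least some $c_1>0$. Let $J_k$ be the indicator of the event $\{g_{k,i}^2\ge\alpha_0/2\}\cup\{\|\theta_{k-1}-\theta\|>r_0\}$. Then $\E[J_k|\F_{k-1}]\ge c_1$. By Azuma's inequality, $\sum_{n/2<k<n}J_k\ge c_1n/4$ outside an event of probability at most $Ce^{-cn}$.

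By Markov's inequality, at most $c_1n/8$ of these indices satisfy $\|\theta_{k-1}-\theta\|>r_0$, outside an event of probability at most $C\max_{n/2<k<n}\E[V_{k-1}]$. Outside both events, $\sum_{k<n}g_{k,i}^2\ge\alpha_0c_1n/16$. With $\alpha=0$ and $c_\alpha=c_\beta+4/\sqrt{\alpha_0c_1}$, a union bound over $i$ yields
\begin{equation}\label{Omega}
\PP[\Omega_n]\le Ce^{-cn}+C\max_{n/2<k<n}\E[V_{k-1}].
\end{equation}

\medskip
\noindent\textbf{The rate.} We apply Section \ref{sec:proofup} with $\alpha=\sigma=0$. Then $\kappa=0$ and $D=\omega=2p\nu$. Hence $R_n'=n^{-\gamma-\zeta}$ in Case I, and $R_n'=n^{-\gamma-(2p-1)\nu}+n^{-\gamma-\zeta}$ in Case II. Inequalities \eqref{almost} and \eqref{Omega} imply \eqref{boot}, and so $\E[V_n]\le CR_n$ as before.

\medskip
\noindent\textbf{The constant.} Suppose that $\zeta>0$, so that $R_n'+\mathcal E_n=o(n^{-\gamma})$. Fix $\lambda\ge1$, and take $M=\lambda n^\gamma$ and $K=\lambda^p$. Then $M\le N$ for all large $n$, $\pi(M)=\lambda^{-2p}$ and $f_1(M)=\lambda^{1-2p}n^{-\gamma}$. By \eqref{int}, $\limsup_nn^\gamma B\le C\lambda^{1-p}$. Now \eqref{key1} gives
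\[
\limsup_n\E\big[(n^\gamma V_n-C\lambda^{p+1})_+\big]\le C\lambda^{1-p}.
\]
Letting $\lambda\to\infty$ shows that $(n^\gamma V_n)$ is uniformly integrable.

By \textbf{(A4)}, $\E\|g_k-\nabla_hg(X_k,\theta)\|^2\to0$. The law of large numbers then shows that $A_n$ converges in probability to $A=\operatorname{diag}(\Sigma_{ii}^{-1/2})$. By \eqref{Omega}, $\E[b_n^2\one_{\Omega_n}]\le Cn^{2\beta-\gamma}\to0$, while $b_n\le c_\alpha$ outside $\Omega_n$. Hence \textbf{(H3)} holds, and Lemma \ref{lem:lin} concludes the proof.\qed

\subsection{Proofs of Theorems \ref{th:lm} and \ref{th:glm}}

In both models the stochastic gradient is $C(1+\|X\|^2)$-Lipschitz in $h$, and $G$ is $C^2$ and strongly convex. So \textbf{(A2)} to \textbf{(A4)} hold. In the linear model the gradient is $XX^T(h-\theta)-\epsilon X$, which gives \textbf{(A1)}.

We use the Fuk--Nagaev inequality \citep[Corollary 1.8]{Nagaev}. It states that a sum of $n$ i.i.d.\ centered variables with a moment of order $p'\ge2$ is at least $x>0$ with probability at most $Cnx^{-p'}+e^{-cx^2/n}$. In both models, $\|H_n\|\le C'(1+n^{-1}\sum_{k\le n}\|X_k\|^2)$ for some $C'$. With $\lambda_0^{-1}=C'(2+\E\|X\|^2)$ and $0<t\le1$, we get
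\begin{equation}\label{FN}
\PP\big[\lambda_{\min}(H_n^{-1})\le\lambda_0t\big]\le\PP\Big[\sum_{k\le n}\big(\|X_k\|^2-\E\|X\|^2\big)\ge\frac nt\Big]\le Cn^{1-p'}t^{p'}.
\end{equation}
We shall check \textbf{(H3)} with $A=H^{-1}$, and \textbf{(H1)} in Case I with $\delta=p'-1$ and $q=p'$. Then $\delta\ge1>2\beta$, and \eqref{cond} says that $R_n'=o(n^{-\gamma})$, so Theorem \ref{th:newton} applies.

\medskip
\noindent\textbf{Linear model.} Let $\mu=\lambda_{\min}(H)$, and choose $x$ such that $\lambda_{\min}(\E[XX^T\one_{\|X\|\le x}])\ge3\mu/4$. Hoeffding's inequality, applied to each entry of $\sum_kX_kX_k^T\one_{\|X_k\|\le x}$, gives $\PP[\lambda_{\min}(H_n)<\mu/2]\le Ce^{-cn}$. Outside this event, for $n$ large, $A_n=H_n^{-1}$ and $\|A_n\|\le2/\mu$. Since only $t\ge1/n$ matters, \eqref{FN} gives \textbf{(H1a)}. Assumption \textbf{(H3)} follows from the law of large numbers, dominated convergence and $n^{2\beta}e^{-cn}\to0$.

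\medskip
\noindent\textbf{Generalized linear model.} We have $\lambda_{\min}(H_n)\ge(\lambda_{\min}(H_0)+\rho d\lfloor n/d\rfloor)/(n+1)\ge c$. Together with \eqref{FN}, this gives \textbf{(H1)} with $\beta=0$, and Theorem \ref{th:up} shows that $\theta_n\to\theta$ in probability. The function
\[
h\longmapsto\E\big[|l''(Y,X^Th)-l''(Y,X^T\theta)|\,\|X\|^2\big]
\]
is bounded, and tends to $0$ as $h\to\theta$. Replacing each $\theta_{k-1}$ by $\theta$ therefore changes $H_n$ by $o(1)$ in $L^1$. By the law of large numbers, $H_n\to H$ in probability. Since the $A_n$ are uniformly bounded, \textbf{(H3)} follows.\qed

\appendix

\section{Proofs of technical lemmas}\label{app:tech}

\subsection{Proof of Lemma \ref{lem:drift}}

Let $Z=L\|\theta_k-\theta_{k-1}\|^2$ and $\overline V=\max\{V,V_k\}$. By \eqref{basic}, the function $\sqrt{G-G(\theta)}$ is $\sqrt{L/2}$-Lipschitz. Hence
\[
(V_k-V)^2\le2\overline VZ,\qquad\overline V\le2V+Z.
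\]
For $0\le x\le y$ with $y>0$, we have $\psi(y)-\psi(x)\le\psi(y)(1-(x/y)^r)\le\max\{r,1\}\psi(y)(y-x)/y$. By convexity,
\begin{align*}
\phi_u(V_k)-\phi_u(V)&\le\psi(V_k/u)(V_k-V)\\
&\le\psi(V/u)(V_k-V)+CZ\,\psi(\overline V/u)\\
&\le\psi(V/u)(V_k-V+CZ)+CZ\,\psi(Z/u).
\end{align*}
By \textbf{(A2)}, $V_k-V\le-\gamma_k\nabla G(\theta_{k-1})^TA_{k-1}g_k+Z/2$. By \eqref{basic}, the first term on the right has conditional expectation at most $-\mu'\gamma_k\ell_kV$. Finally, \textbf{(A1)} gives $\E[Z^p|\F_{k-1}]\le Cz^p$, hence $\E[Z|\F_{k-1}]\le Cz$, and $Z\psi(Z/u)\le\min\{Z,Z^pu^{1-p}\}$ by \eqref{phi1}. Taking conditional expectations proves the lemma.\qed

\subsection{Proof of Lemma \ref{lem:mom}}

Take $r=p-1$ in Lemma \ref{lem:drift}, multiply by $pu^{p-1}$ and let $u\to\infty$. Then $pu^{p-1}\phi_u(y)$ increases to $y^p$. Since $\gamma_k^2b_k^2\le Ck^{-\gamma-\nu-\eta}$, we obtain
\[
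\E[V_k^p|\F_{k-1}]\le(1-p\mu'\gamma_k\ell_k)V_{k-1}^p+Ck^{-\gamma-\nu-\eta}(1+V_{k-1}^p).
\]
In Case I, $1+\E[V_k^p]\le(1+Ck^{-1-\eta})(1+\E[V_{k-1}^p])$, and the product of these factors converges. In Case II, $\gamma_k\ell_k\ge ck^{-\gamma-\nu}$, so that $\E[V_k^p]\le\max\{1,\E[V_{k-1}^p]\}$ for $k$ large. The finitely many earlier steps only change the constant.\qed

\subsection{Proof of Lemma \ref{lem:lin}}

Let $\Delta_k=\theta_k-\theta$ and $\xi_k=\nabla_hg(X_k,\theta)$. Uniform integrability gives $\E\|\Delta_k\|^2=O(\gamma_k)$. Write $A_{k-1}g_k=AH\Delta_{k-1}+A\xi_k+\xi_k'+\xi_k''$, with
\begin{align*}
\xi_k'&=(A_{k-1}-A)\xi_k+A\big(g_k-\xi_k-\nabla G(\theta_{k-1})\big),\\
\xi_k''&=(A_{k-1}-A)(g_k-\xi_k)+A\big(\nabla G(\theta_{k-1})-H\Delta_{k-1}\big).
\end{align*}
The $\xi_k'$ are martingale differences, and $\E\|\xi_k'\|^2\to0$ by \textbf{(A4)} and \textbf{(H3)}. The ratio $\|\nabla G(h)-H(h-\theta)\|/\|h-\theta\|$ is bounded and tends to $0$ at $\theta$. Hence $\E\|\xi_k''\|=o(\sqrt{\gamma_k})$ by the Cauchy--Schwarz inequality.

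With $\Pi_{k,n}=\prod_{j=k+1}^n(I_d-\gamma_jAH)$, we have
\[
\Delta_n=\Pi_{0,n}\Delta_0-\sum_{k=1}^n\gamma_k\Pi_{k,n}\big(A\xi_k+\xi_k'+\xi_k''\big).
\]
By \textbf{(A3)}, $AH$ is similar to a positive definite matrix, so $\|\Pi_{k,n}\|\le C\exp(-c\sum_{j=k+1}^n\gamma_j)$. Splitting at $k=n/2$ shows that, for $x\ge0$ and $i\in\{1,2\}$,
\[
\sum_{k=1}^n\gamma_k^{1+x}\|\Pi_{k,n}\|^i\,\varepsilon_k
\]
is $O(\gamma_n^x)$ if $(\varepsilon_k)$ is bounded, and $o(\gamma_n^x)$ if $\varepsilon_k\to0$. The contributions of $\Delta_0$, $\xi'$ and $\xi''$ are thus $o(\sqrt{\gamma_n})$ in $L^1$.

The covariance $\Gamma_n$ of $\sum_k\gamma_k\Pi_{k,n}A\xi_k$ satisfies
\[
\Gamma_n=(I_d-\gamma_nAH)\Gamma_{n-1}(I_d-\gamma_nHA)+\gamma_n^2A\Sigma A.
\]
Since $\gamma<1$, the sequence $\gamma_n\Gamma$ satisfies this recursion up to $o(\gamma_n^2)$. Hence $\Gamma_n/\gamma_n\to\Gamma$. The $\xi_k$ are i.i.d., centered and square integrable, and $\max_k\gamma_k\|\Pi_{k,n}\|=O(\gamma_n)$, so Lindeberg's condition holds. Therefore $\Delta_n/\sqrt{\gamma_n}$ converges in law to $\mathcal N(0,\Gamma)$.

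Uniform integrability gives the first limit in \eqref{limit}, and also $\gamma_n^{-1}\E[V_n]\to\frac12\Tr(H\Gamma)$. Multiplying the equation defining $\Gamma$ by $A^{-1}$ and taking traces gives $2\Tr(H\Gamma)=\Tr(A\Sigma)$.\qed

\section{Examples attaining the rates}\label{app:low}

\subsection{Proof of Theorem \ref{th:low}}

We take $c_\gamma=\lambda_0=\lambda_0'=1/2$, $v=1$ and $c_\beta=C_S=2$. Let $W$ be $\F_0$-measurable and uniform on $(0,1)$. Let $P_k$ be the orthogonal projection onto the line spanned by $\theta_k$, or by $e_1$ if $\theta_k=0$. Every matrix which is not specified is the identity.

In the first three examples, $g(x,h)=\|h\|^2/2-x^Th$ and $\theta_0=0$, and $X$ is symmetric with $\E\|X\|^{2p}\le C$. So \textbf{(A1)} holds, and
\[
\theta_k=(I_2-\gamma_kA_{k-1})\theta_{k-1}+\gamma_kA_{k-1}X_k.
\]
We use that $n^{-\gamma}/2\le\gamma_k\le n^{-\gamma}$ for $n/2<k\le n$, and that $1-x\ge e^{-2x}$ on $[0,1/2]$.

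\medskip
\noindent\textbf{Example 1: a small eigenvalue along the error.}
Let $X$ be standard Gaussian. Put $b=n^\beta$ if $W\le n^{-2(\beta-\sigma)}$, and $b=1$ otherwise. Define $T\in[n^{-\nu},1]$ by $\{T\le t\}=\{W\le n^{-\delta}t^q\}$ for $n^{-\nu}\le t<1$. For $n/2<k\le n$, let
\[
A_{k-1}=TP_{k-1}+b(I_2-P_{k-1}).
\]
Then \textbf{(H1)} and \textbf{(H2)} hold, and $\E[\|\theta_k\|^2|\F_{k-1}]\ge(1-\gamma_kT)^2\|\theta_{k-1}\|^2+\gamma_k^2b^2$. Given $W$, we iterate over the last $\lceil n^\gamma/(2T)\rceil\le\lceil n/2\rceil$ steps and get $\E[\|\theta_n\|^2|W]\ge cn^{-\gamma}b^2/T$. Since $1/T=1+\int_T^1t^{-2}dt$,
\[
\E[V_n]\ge cn^{-\gamma+2\sigma}\Big(1+\int_{n^{-\nu}}^1\min\big\{1,n^{2(\beta-\sigma)-\delta}t^q\big\}\frac{dt}{t^2}\Big).
\]
The minimum equals $1$ for $t>n^{-\kappa}$, so the bracket is at least $n^\kappa$. If $\kappa<\nu$, the integral over $[n^{-\nu},n^{-\kappa}]$ equals
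\[
n^{\nu-\omega}\int_1^{n^{\nu-\kappa}}y^{q-2}\,dy\ge c\Lambda_nn^{\nu-\omega}.
\]
If $\kappa=\nu$, then $\Lambda_nn^{\nu-\omega}\le n^\kappa$. In all cases, $\E[V_n]\ge cn^{-\gamma+2\sigma}(n^\kappa+\Lambda_nn^{\nu-\omega})$.

\medskip
In the next two examples, $X=\pm\varepsilon^{-1/(2p)}e_1$ with probability $\varepsilon/2$ each, and $X=0$ otherwise. Each matrix has $\ell_k\ge1$, except on an event of probability at most $n^{-D}$ where $\ell_k=n^{-\nu}$ and $k\le n$. This implies \textbf{(H1a)}, because $n^{-D}\le k^{-\delta}t^q$ for $t\ge n^{-\nu}$.

\medskip
\noindent\textbf{Example 2: an early jump (Case I).}
Take $\varepsilon=n^{-D}$. On $\{X_1\ne0\}$, set $A_{k-1}=n^{\gamma-1}I_2$ for $2\le k\le n$. On this event,
\[
\E[\theta_n|\F_1]=\tfrac12X_1\prod_{k=2}^n(1-\gamma_kn^{\gamma-1}),
\]
and the product is at least $e^{-1/(1-\gamma)}$. By Jensen's inequality, $\E[V_n]\ge c\varepsilon^{1-1/p}=cn^{-(1-1/p)D}$.

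\medskip
\noindent\textbf{Example 3: a late jump (Case II).}
Take $m=\lceil n^{\gamma+\nu}/2\rceil$ and $\varepsilon=n^{-\omega}/m$. Let $J$ be the first index $k>n-m$ with $X_k\ne0$. On $\{W\le n^{-2(\beta-\sigma)}\}$ and for $n-m<k\le n$, set $A_{k-1}=n^\beta I_2$ if $k\le J$, and $A_{k-1}=n^{-\nu}I_2$ if $k>J$. This matrix is $\F_{k-1}$-measurable.

The event $E=\{W\le n^{-2(\beta-\sigma)},\,J\le n\}$ satisfies
\[
\tfrac12n^{-2(\beta-\sigma)-\omega}\le\PP[E]\le n^{-2(\beta-\sigma)-\omega}\le n^{-D},
\]
so \textbf{(H1)} and \textbf{(H2)} hold. By symmetry of $X_J$, $\E[\|\theta_J\|^2\one_E]\ge cn^{2\beta-2\gamma}\varepsilon^{-1/p}\PP[E]$. On $E$, the conditional expectation $\E[\theta_n|\F_J]$ is $\theta_J$ times a factor at least $e^{-2}$. Hence
\[
\E[V_n]\ge cn^{2\sigma-2\gamma-\omega}(mn^\omega)^{1/p}\ge cn^{-\gamma+2\sigma+\nu-(1-1/p)(\gamma+\nu+\omega)}.
\]
Each term of $R_n$ is attained by one of the three examples, which proves the first part.

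\medskip
\noindent\textbf{Example 4: divergence when $\eta<0$.}
Let $g(X,h)=\frac12h^T(I_2+X)h$ and $\theta_0=e_1$, where $X=\left(\begin{smallmatrix}x_1&x_2\\x_2&-x_1\end{smallmatrix}\right)$ and $x_1,x_2$ are independent uniform signs. Then \textbf{(A1)} holds and $\E[Xhh^TX]=\|h\|^2I_2$. Let $D'=\max\{D,2\beta\}$, and set
\[
A_{k-1}=k^{-\nu}P_{k-1}+k^\beta(I_2-P_{k-1})\qquad\text{on }\{W\le k^{-D'}\}.
\]
Then \textbf{(H1a)}, \textbf{(H1b)} and \textbf{(H2)} hold, and $\ell_k\ge k^{-\nu}$. On $\{W\le n^{-D'}\}$, for all $k\le n$,
\[
\E[\|\theta_k\|^2|\F_{k-1}]\ge\big((1-\gamma_kk^{-\nu})^2+\gamma_k^2k^{2\beta}\big)\|\theta_{k-1}\|^2.
\]
These factors are positive. Since $2\beta-2\gamma>-\gamma-\nu\ge-1$, they exceed $1+k^{\varepsilon-1}$ for some $\varepsilon\in(0,1)$ and all large $k$. Thus $\E[V_n]\ge cn^{-D'}\exp(cn^\varepsilon)\to\infty$.\qed

\subsection{Proof of the third part of Theorem \ref{th:ada}}

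Let $d=1$, $\theta_0=0$ and $g(x,h)=\mu h^2/2-xh$, with $\mu=1/(2c_\gamma A_0)$. If $X$ is standard Gaussian, then \textbf{(A1)} holds for every $p$. The second part of the theorem gives $\E[V_n]\ge cn^{-\gamma}$ for $n$ large.

Now let $x=K_1n^{1-\gamma}$, where $K_1=8+96\mu c_\gamma/(1-\gamma)$. Let $X$ be symmetric, with $|X|=x$ with probability $x^{-2p}$ and $|X|=1$ otherwise. Then $\E|X|^{2p}\le2$ and $\E[X^2]\ge1$, so \textbf{(A1)} and \textbf{(A5)} hold uniformly in $n$.

We claim that on $\{X_1=x\}$, $\mu\theta_k\in[x/4,3x/4]$ for $1\le k\le n$. This holds for $k=1$, since $\mu\theta_1=x/2$. Suppose that it holds up to $k-1$. For $j\le k$, the gradient $g_j=\mu\theta_{j-1}-X_j$ then satisfies $x/8\le|g_j|\le2x$. Hence $A_{j-1}\le12/x$ and $|\theta_j-\theta_{j-1}|\le24\gamma_j$ for $2\le j\le k$. Summing gives
\[
\mu|\theta_k-\theta_1|\le\frac{24\mu c_\gamma n^{1-\gamma}}{1-\gamma}\le\frac x4,
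\]
which proves the claim. Consequently $\E[V_n]\ge cx^{2-2p}\ge cn^{-\gamma-\zeta}$. The worse of the two models gives the announced bound.\qed

\end{document}
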